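# SECOND DERIVATIVES OF CONVEX INTEGRAL FUNCTIONALS ON SPACES OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**A convex integral functional on the continuous $R^n$-valued functions over a compact metric space is shown to have a second-order expansion, in all directions, at Gaussian-almost every interior point of its effective domain. The Hessian is a matrix-valued measure. At almost every such point its absolutely continuous component comes from differentiating under the integral sign, while its singular component, a generalized local time, has a density of rank one. There the singular component is the exact obstruction to a Fréchet expansion, and it enters the second epi-derivative of the conjugate functional. If the underlying measure is nonatomic, the vector sum of the exceptional set and any compact set is still Haar null.**

Let $T$ be a compact metric space with a finite, nonnegative Borel measure $dt$. Let $C_n(T)$ be the space of continuous functions from $T$ to $R^n$ with the maximum norm, and $M_n(T)$ the dual space of $R^n$-valued measures. Our subject is the functional

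$$J_f(u)=\int_T f(t,u(t))\,dt,\qquad u\in C_n(T),\tag{1.1}$$

where $f$ is a normal convex integrand. In particular, $f$ is a Borel function on $T\times R^n$, and each $f_t=f(t,\cdot)$ is a proper, lower semicontinuous convex function. No continuity in $t$ is required.

Let $\Omega$ be the set of all $u\in C_n(T)$ such that $f(t,u(t)+x)$ is summable for every $x$ near $0$ in $R^n$. We assume $\Omega\ne\varnothing$. Rockafellar [17, Theorem 4 and Corollary 4B] proved that $J_f$ is then well-defined, convex and continuous on $\Omega$, which is thus the interior of its effective domain. He also showed that the subgradients at $u\in\Omega$ are the measures $w\,dt$ with $w(t)\in\partial f_t(u(t))$ almost everywhere. Singular measures appear in his first-order theory only at the boundary of $\Omega$. That theory has been developed further by Bouchitté and Valadier [6] and Perkkiö [14].

We say that $J_f$ is *twice differentiable* at $u\in\Omega$ if there are $\mu\in M_n(T)$ and a continuous quadratic form $q$ such that, for every $h\in C_n(T)$,

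$$J_f(u+\varepsilon h)=J_f(u)+\varepsilon\int_T h\,d\mu+\varepsilon^2q(h)+o(\varepsilon^2)\qquad(\varepsilon\downarrow0).\tag{1.2}$$

Does (1.2) hold at almost every $u$, as in Alexandrov's theorem, and if so, what is $q$?

General convexity theory does not decide the first part of this question. Wang [19] has recently characterized the separable Banach spaces on which all continuous convex functions are twice differentiable on a dense set, but $C_1([0,1])$ is not among them. Its norm is nowhere Fréchet differentiable, and therefore nowhere twice differentiable (see [5]). Almost-everywhere statements fail even in Hilbert space; see [13] and the discussion in [4]. For convex integral functionals on $L^2$, Borwein and Noll [5] obtained a dense set of points of twice differentiability.

As for the second part, one cannot simply differentiate twice under the integral sign. If $f(t,x)=|x|$ and $u(t)=t$ on $[-1,1]$, then $q(h)=h(0)^2$. Terms of this kind have been computed in optimal control, as surface integrals, by Christof and G. Wachsmuth [8] and by D. and G. Wachsmuth [18]. These are the closest earlier formulas known to us. They concern scalar integrands of special structure, at smooth functions $u$ which cross the kinks transversally.

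Our main result (Theorem 2) answers both parts for every $f$. At all $u\in\Omega$ outside a set $N$ which is null for every nondegenerate Gaussian measure, (1.2) holds with

$$q(h)=\frac12\int_T\langle h,dH\,h\rangle,\qquad H=\nabla^2f(t,u(t))\,dt+\Pi(t,u(t))\,\lambda .\tag{1.3}$$

Here $\lambda$ is a nonnegative singular measure on $T$, and $\Pi(t,y)$ is an orthogonal projection *of rank one*, determined by the behavior of $f_t$ near $y$. Thus singular components do arise inside $\Omega$, at the second order. The rank-one property comes from Alberti's theorem [1]. It can fail at individual points of twice differentiability.

In §2 we reduce (1.2) to expansions in constant directions, using the device by which continuity is proved in [17, Theorem 2]. The main result is established in §3. In §4 we show, for nonatomic $dt$, that $N+K$ is Haar null for every $\sigma$-compact set $K$. The idea that a rough function smooths an integrand is taken from the theory of regularization by noise. In particular, Galeati and Gubinelli [10, Theorem 2] proved, for $T$ an interval, that Haar-almost every $u$ makes integrals like (2.5) below smooth in $x$. What is added here is an arbitrary $T$, uniformity over an arbitrary compact $K$, and the validity of (1.3) at *every* point of $(u+K)\cap\Omega$.

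In §5 we prove that expansions with remainder $o(\|h\|^2)$ always exist on a dense subset of $\Omega$, and we determine, for nonatomic $dt$, when they exist almost everywhere. Section 6 gives the second epi-derivative of the conjugate $J_f^*$.

## 2. Reduction to constant directions

Let $g$ be a convex function on $R^n$, considered on the interior of its effective domain. Its distributional Hessian $D^2g$ is a Radon measure with positive semidefinite values. Let $\Delta g$ be the trace of $D^2g$, and $\Delta^sg$ the singular part of the trace. Open balls are denoted by $B(y,r)$, and $c$ denotes constants depending only on $n$.

If $g$ has a second-order Taylor expansion at $y$, we call $g$ twice differentiable there and write $\nabla^2g(y)$ for the Hessian matrix. It is equivalent to require that the second-order difference quotients converge pointwise to a quadratic form, because such convergence is locally uniform [16, Theorem 10.8]. The distributional Hessians of the quotients then converge too. Since they are semidefinite,

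$$\lim_{r\downarrow0}D^2g(B(y,r))/|B(y,r)|=\nabla^2g(y).\tag{2.1}$$

We call $y$ a *crease point* of $g$ if $r^{-n}\Delta g(B(y,r))\to\infty$ and the limit

$$\Pi(y)=\lim_{r\downarrow0}D^2g(B(y,r))/\Delta g(B(y,r))\tag{2.2}$$

exists and has rank one. Being symmetric with trace one, $\Pi(y)$ is then the orthogonal projection on a line. By (2.1), $g$ is not twice differentiable at a crease point. We set $\nabla^2g$ and $\Pi$ equal to $0$ where they have not been defined.

Alexandrov's theorem says that $g$ is twice differentiable almost everywhere, and that $\nabla^2g\,dy$ is the absolutely continuous part of $D^2g$ [9, §§6.3–6.4]. Alberti's theorem [1] says that the singular part of the derivative of a $BV$ mapping, here $\nabla g$, has a density of rank one. Combining these with Besicovitch's differentiation theorem [2, Theorem 2.22], we see that *$\Delta^sg$ is carried by the crease points*, and

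$$D^2g=\nabla^2g\,dy+\Pi\,\Delta^sg.\tag{2.3}$$

Taking $g=f_t$ defines $\nabla^2f(t,y)$ and $\Pi(t,y)$. Let $\mathscr D$ be the set of $(t,y)$ such that $f_t$ is twice differentiable at $y$, and $\mathscr S$ the set of $(t,y)$ such that $y$ is a crease point of $f_t$. These sets and functions are Borel, since rational increments and radii suffice in their definitions.

Call $f$ *Lipschitzian* if it is finite, $f(\cdot,0)$ is summable, and every $f_t$ has Lipschitz constant $k(t)$, where $k$ is a finite, summable Borel function. Testing against a cutoff function then gives

$$\Delta f_t(B(y,r))\le c\,k(t)\,r^{n-1}.\tag{2.4}$$

**LEMMA 1.** *For each $\bar u\in\Omega$ there are $r>0$, a Borel null set $T_0$ and a Lipschitzian integrand $\tilde f$ such that $\tilde f_t=0$ for $t\in T_0$, and $\tilde f_t=f_t$ on $B(\bar u(t),r)$ for $t\notin T_0$.*

*Proof.* Choose finitely many points $x_i$, including $0$, such that each $f(t,\bar u(t)+x_i)$ is summable and their convex hull contains a closed ball of radius $2r$ about $0$. Put $k_0(t)=\max_i|f(t,\bar u(t)+x_i)|$ and $T_0=\{k_0=\infty\}$. For $t\notin T_0$, convexity gives $-3k_0(t)\le f_t\le k_0(t)$ on the closed ball of radius $2r$ about $\bar u(t)$. Hence $f_t$ has Lipschitz constant $k(t)=4k_0(t)/r$ on the concentric ball of radius $r$. For these $t$, set

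$$\tilde f(t,x)=\min_{|z|\le r}\{f(t,\bar u(t)+z)+k(t)|x-\bar u(t)-z|\}.$$

This integrand has the required properties. ∎

Fix a countable dense set $\Psi$ of nonnegative continuous functions on $T$, with $1\in\Psi$. Given $u$, define

$$\varphi_\psi(x)=\int_T\psi(t)f(t,u(t)+x)\,dt,\qquad\psi\in\Psi,\tag{2.5}$$

for those $x\in R^n$ with $u+x\in\Omega$. These functions are convex, and by Fubini's theorem

$$D^2\varphi_\psi(B)=\int_T\psi(t)\,D^2f_t(u(t)+B)\,dt\tag{2.6}$$

for relatively compact Borel subsets $B$ of their domain.

**THEOREM 1.** *The functional $J_f$ is twice differentiable at $u\in\Omega$ if and only if each $\varphi_\psi$, $\psi\in\Psi$, is twice differentiable at $0$. In that case $\mu=\nabla f_t(u(t))\,dt$, and*

$$q(h)=\frac12\int_T\langle h,dH\,h\rangle=\frac12\sum_{i,j}\int_Th_ih_j\,dH_{ij},$$

*where $H=H_u$ is the unique finite, positive semidefinite matrix-valued measure on $T$ with $\int\psi\,dH=\nabla^2\varphi_\psi(0)$ for all $\psi\in\Psi$.*

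*Proof.* By Lemma 1 we may assume $f$ Lipschitzian. Under either condition, $\varphi_1$ is differentiable at $0$. For each coordinate vector $e_i$, the nonnegative function $f_t'(u(t);e_i)+f_t'(u(t);-e_i)$ therefore has integral zero. Hence $w(t)=\nabla f_t(u(t))$ exists almost everywhere [16, Theorem 25.2], and $w\,dt$ is the Gâteaux derivative of $J_f$ by dominated convergence. Put

$$R_\varepsilon(t,x)=\frac{f(t,u(t)+\varepsilon x)-f(t,u(t))-\varepsilon\langle w(t),x\rangle}{\varepsilon^{2}},\qquad q_\varepsilon(h)=\int_TR_\varepsilon(t,h(t))\,dt.$$

The function $R_\varepsilon(t,\cdot)$ is convex and nonnegative, and it vanishes at $0$. For $r>0$, let $b_{\varepsilon,r}(t)$ be the sum of its values at the $2n$ points $\pm2r\sqrt n\,e_i$. The convex hull of these points contains the ball of radius $2r$, so

$$0\le R_\varepsilon(t,x)\le b_{\varepsilon,r}(t),\qquad|R_\varepsilon(t,x)-R_\varepsilon(t,x')|\le b_{\varepsilon,r}(t)\,|x-x'|/r\tag{2.7}$$

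whenever $|x|,|x'|\le r$. Under either condition, $\int b_{\varepsilon,r}\,dt$ has a finite limit as $\varepsilon\downarrow0$.

Suppose that (1.2) holds. Fix $x$, and let $\beta_x$ be a weak* cluster point, as $\varepsilon\downarrow0$, of the nonnegative measures $R_\varepsilon(t,x)\,dt$, whose masses are bounded. Given a closed set $F\subset T$, choose continuous functions $0\le\chi_j\le1$ decreasing to $1_F$, with $\chi_j=1$ on the support of $\chi_{j+1}$. Then

$$\chi_{j+1}(t)R_\varepsilon(t,x)\le R_\varepsilon(t,\chi_j(t)x)\le\chi_j(t)R_\varepsilon(t,x).$$

Integrating and passing to the limit, we get $\beta_x(F)=\lim_jq(\chi_jx)$. Thus the cluster point is unique, and $\beta_x(F)$ is a quadratic form in $x$. Consequently $\int\psi R_\varepsilon(t,x)\,dt$ converges to $\int_0^\infty\beta_x\{\psi\ge s\}\,ds$, which is also a quadratic form in $x$. This says that $\varphi_\psi$ is twice differentiable at $0$.

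Conversely, suppose that all the $\varphi_\psi$ are twice differentiable at $0$. By the density of $\Psi$, the measures $R_\varepsilon(t,x)\,dt$ converge weak* to a nonnegative measure $\beta_x$ with $\int\psi\,d\beta_x=\frac12\langle x,\nabla^2\varphi_\psi(0)x\rangle$. Setting $H_{ij}=\beta_{e_i+e_j}-\beta_{e_i}-\beta_{e_j}$, we have $\beta_x=\frac12\langle x,Hx\rangle$.

Let $\|h\|\le r$ and $\delta>0$. Choose a finite continuous partition of unity $(\chi_j)$ and points $x_j$, with $|x_j|\le r$, such that $|h-x_j|\le\delta$ on the support of $\chi_j$. By (2.7),

$$\Big|q_\varepsilon(h)-\sum_j\int_T\chi_j(t)R_\varepsilon(t,x_j)\,dt\Big|\le\frac\delta r\int_Tb_{\varepsilon,r}\,dt.$$

The sum converges to $\frac12\sum_j\int\chi_j\langle x_j,dH\,x_j\rangle$, which differs from $\frac12\int\langle h,dH\,h\rangle$ by at most $r\delta\operatorname{tr}H(T)$. Letting $\delta\downarrow0$ proves (1.2). ∎

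**COROLLARY 1A.** *Let $J_f$ be twice differentiable at $u$, and let $h\in C_n(T)$. If $\mu_\varepsilon\in\partial J_f(u+\varepsilon h)$, then $(\mu_\varepsilon-\mu)/\varepsilon$ converges weak\* to the measure $Hh$. Moreover, in the weak\* topology,*

$$H=\lim_{r\downarrow0}\ \frac{D^2f_t(B(u(t),r))}{|B(0,r)|}\,dt.\tag{2.8}$$

*Proof.* The measure $(\mu_\varepsilon-\mu)/\varepsilon$ is a subgradient of $q_\varepsilon$ at $h$. By (2.7), on each ball the $q_\varepsilon$ have a common Lipschitz constant for small $\varepsilon$. These subgradients are therefore bounded. Every weak* cluster point is a subgradient of $q$ at $h$, and so equals $Hh$. Formula (2.8) follows from (2.6) and from (2.1) applied to $\varphi_\psi$. ∎

**EXAMPLE.** Let $T=[0,1]$ with Lebesgue measure, $n=1$ and $f(t,x)=|x|$. Almost every Brownian path $u$ has a jointly continuous local time $L(t,y)$ [15, Chapter VI]. Then $\varphi_\psi(x)=\int|y+x|\,\ell_\psi(y)\,dy$, where $\ell_\psi(y)=\int\psi(t)L(dt,y)$ is continuous. Hence $H=2L(dt,0)$, and for all continuous $h$ simultaneously,

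$$\int_0^1|u+\varepsilon h|\,dt=\int_0^1|u|\,dt+\varepsilon\int_0^1h\operatorname{sgn}u\,dt+\varepsilon^2\int_0^1h^2\,L(dt,0)+o(\varepsilon^2).$$

## 3. The singular component of the Hessian

We call $u\in\Omega$ a *regular point* if $J_f$ is twice differentiable at $u$, $(t,u(t))\in\mathscr D$ for almost every $t$, and

$$H_u=\nabla^2f(t,u(t))\,dt+\Pi(t,u(t))\,\lambda_u,\tag{3.1}$$

where $\lambda_u$ is a finite, nonnegative measure carried by $\{t\mid(t,u(t))\in\mathscr S\}$. Since $\mathscr D$ and $\mathscr S$ are disjoint, (3.1) is the Lebesgue decomposition of $H_u$, and $\lambda_u$ is the trace of the singular component.

By a *frame* we mean a continuous function $A$ from $T$ to the invertible $n\times n$ matrices.

**THEOREM 2.** *There is a Borel set $N\subset\Omega$ such that every point of $\Omega\setminus N$ is regular, and such that*

$$\{x\in R^n\mid u+Ax\in N\}$$

*has Lebesgue measure zero for every $u\in C_n(T)$ and every frame $A$.*

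*Proof.* Assume first that $f$ is Lipschitzian, and let $N$ consist of the points which are not regular.

By Theorem 1, the points of twice differentiability form a Borel set, on which $u\mapsto\int\psi\,dH_u$ is Borel for each $\psi\in\Psi$. By a monotone class argument, $u\mapsto\int\beta(t,u)\,dH_u(t)$ is Borel for every bounded Borel function $\beta$. Such a point $u$ is regular exactly when $(t,u(t))\in\mathscr D$ almost everywhere and

$$H_u=\nabla^2f(t,u(t))\,dt+\Pi(t,u(t))\operatorname{tr}H_u.$$

This identity can be tested on $\Psi$. Hence $N$ is Borel, and $\lambda_u(T)$ is a Borel function of $u$ outside $N$.

Fix $u$ and $A$. Write $y(t,x)=u(t)+A(t)x$ and $g(t,x)=f(t,y(t,x))$. The integrand $g$ is Lipschitzian, and $J_g(h)=J_f(u+Ah)$. Since $h\mapsto Ah$ is an automorphism of $C_n(T)$, $J_f$ is twice differentiable at $u+Ax$ with Hessian $H$ if and only if $J_g$ is twice differentiable at the constant function $x$ with Hessian $A^{\mathsf T}HA$.

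An affine change of variables in (2.3) gives

$$D^2g_t=A^{\mathsf T}(\nabla^2f)A\,dx+A^{\mathsf T}\Pi A\,\sigma_t(dx),$$

where $\nabla^2f$ and $\Pi$ are evaluated at $(t,y(t,x))$, and

$$\sigma_t(B)=|\det A(t)|^{-1}\Delta^sf_t(u(t)+A(t)B).$$

By (2.4), the measure $\sigma=dt\,\sigma_t(dx)$ on $T\times R^n$ has a locally finite marginal $\tau$ on $R^n$. We disintegrate it over $x$, as in the construction of local times [11]. By [2, Theorem 2.28], $\sigma=\sigma^x(dt)\,\tau(dx)$ with probability measures $\sigma^x$ on $T$. Let $p$ be the density of the absolutely continuous part of $\tau$, and put $\lambda^x=p(x)\sigma^x$. Since $\Delta^sf_t$ is carried by the crease points, $\lambda^x$ is carried by $\{t\mid(t,y(t,x))\in\mathscr S\}$ for almost every $x$.

The convex function $G_\psi(x)=\int\psi(t)g(t,x)\,dt$ has distributional Hessian

$$D^2G_\psi=\Big[\int_T\psi\,A^{\mathsf T}(\nabla^2f)A\,dt\Big]dx+\Big[\int_T\psi\,A^{\mathsf T}\Pi A\,d\sigma^x\Big]\tau(dx).$$

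By Alexandrov's theorem, for almost every $x$ all the $G_\psi$, $\psi\in\Psi$, are twice differentiable at $x$, with

$$\nabla^2G_\psi(x)=\int_T\psi\,A^{\mathsf T}(\nabla^2f)A\,dt+\int_T\psi\,A^{\mathsf T}\Pi A\,d\lambda^x.$$

Theorem 1, applied to $g$, shows for these $x$ that $J_f$ is twice differentiable at $u+Ax$, with Hessian $\nabla^2f\,dt+\Pi\lambda^x$. Furthermore, for each $t$ we have $(t,y(t,x))\in\mathscr D$ for almost every $x$. By Fubini's theorem, for almost every $x$ this holds for almost every $t$. Thus $u+Ax$ is regular for almost every $x$.

For general $f$, cover $\Omega$ by countably many open balls $U_i\subset\Omega$ with centers $\bar u$ and radii $r$ as in Lemma 1. Let $\tilde f_i$ be the corresponding integrands and $N_i$ their sets of nonregular points. Each $u\in U_i\setminus N_i$ is regular for $f$ as well. Indeed, $\tilde f_i$ has no crease points over its set $T_0$, so $\lambda_u$ does not charge $T_0$, and for the other $t$ the two integrands agree near $u(t)$. The set

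$$N=\bigcup_i(N_i\cap U_i)\tag{3.2}$$

therefore has the asserted properties. ∎

From now on $N$ denotes the set just constructed. A Borel subset of a separable Banach space is *Gaussian null* if it is null for every nondegenerate Gaussian measure.

**COROLLARY 2A.** *The set $N$ is Gaussian null. More generally, let $\Lambda$ be a continuous linear mapping from a separable Banach space $X$ to $C_n(T)$ whose range contains the columns of a frame. Then $\Lambda^{-1}N$ is Gaussian null, so that $J_f\circ\Lambda$ is twice differentiable at Gaussian-almost every point of $\Lambda^{-1}\Omega$.*

*Proof.* Let $\gamma$ be a nondegenerate Gaussian measure on $X$. Its Cameron–Martin space is dense, and translations by its elements preserve $\gamma$-null sets [3]. Frames form an open set, so this space contains $z_1,\dots,z_n$ whose images are the columns of a frame. By Theorem 2 and Fubini's theorem, $\gamma(\Lambda^{-1}N-\sum x_iz_i)=0$ for almost every $x$. Hence $\gamma(\Lambda^{-1}N)=0$. ∎

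This covers convex variational integrals $\int f(t,z,\nabla z,\dots,\nabla^mz)\,dt$ on $C^m(T)$, where $T$ is the closure of a smooth bounded domain. The jets of the monomials of degree at most $m$ form a frame.

**EXAMPLE.** Let $T=[-1,1]$ with Lebesgue measure, $f(t,x)=|x_1|+|x_2|$ and $u(t)=(t,t)$. Then $\nabla^2\varphi_\psi(0)=2\psi(0)I$, so $J_f$ is twice differentiable at $u$ and $H_u$ is the mass $2I$ at $t=0$. This has rank two. Regularity is therefore strictly stronger than twice differentiability.

## 4. Compact families of perturbations

A universally measurable set $Z\subset C_n(T)$ is *Haar null* if there is a random element $\xi$ of $C_n(T)$ such that, for every $u$, almost surely $u+\xi\notin Z$. Countable unions of Haar null sets are Haar null, and their complements are dense [7]. Gaussian null sets are Haar null. The sets $N+K$ below are analytic, hence universally measurable [12, Theorem 21.10].

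**THEOREM 3.** *Assume that $dt$ is nonatomic. Then $N+K$ is Haar null for every $\sigma$-compact set $K\subset C_n(T)$. Consequently, given such a $K$, for all $u$ outside a Haar null set every point of $(u+K)\cap\Omega$ is regular.*

One may take for $K$, for instance, the set of all Hölder continuous functions. The proof uses a random function whose roughness is adapted to $K$.

**LEMMA 2.** *Let $dt$ be nonatomic and $K\subset C_n(T)$ compact. Let $(\kappa_t)$ be a Borel family of $R^d$-valued Radon measures on $R^n$ with $|\kappa_t|(B(y,1))\le l(t)$ for all $y$, where $l$ is summable. Then there are smooth probability densities $\rho_j$ vanishing outside $B(0,2^{-j})$, and random elements $\xi_j$ of $C_n(T)$ with $\|\xi_j\|\le2^{-j}$, having the following property. For every $u\in C_n(T)$, almost surely, for all $\psi\in\Psi$ the sequence*

$$Y_j(\psi,v)=\int_T\psi(t)\int_{R^n}\rho_j(y-z_j(t))\,\kappa_t(dy)\,dt,\qquad z_j=u+v+\xi_1+\dots+\xi_j,$$

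*converges uniformly in $v\in K$.*

*Proof.* Let $\rho$ be a smooth product density on $R^n$, positive exactly on an open cube contained in the unit ball. Monotone rearrangement in each coordinate gives a continuous map $\Theta$ from $R^n$ to this cube which carries the standard Gaussian measure to $\rho\,dy$. Let $\zeta_1,\zeta_2,\dots$ be independent with density $\rho$, and let $\rho_j$ be the density of $\sum_{i>j}2^{-i}\zeta_i$. The functions $F_j(t,z)=\int\rho_j(y-z)\,\kappa_t(dy)$ satisfy

$$F_{j-1}(t,z)=\mathbb E\,F_j(t,z+2^{-j}\zeta_j),\qquad|F_j|+|\nabla_zF_j|\le c_j\,l(t),\tag{4.1}$$

for some increasing sequence of constants $c_j$.

Let $K_j$ be a finite $(2^{-j}/c_j)$-net in $K$. Since $dt$ is nonatomic, the diagonal of $T\times T$ is null, so

$$\eta(\delta)=\iint_{\operatorname{dist}(s,t)<\delta}l(s)\,l(t)\,ds\,dt$$

tends to $0$ with $\delta$. Choose $\delta_j>0$ such that $(\#K_j)\,c_j\,\eta(\delta_j)^{1/2}\le2^{-j}$. Take finitely many continuous functions $\phi_{ji}$, with supports of diameter less than $\delta_j$, such that $\sum_i\phi_{ji}^2=1$. Define

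$$\xi_j(t)=2^{-j}\,\Theta\Big(\sum_i\phi_{ji}(t)Z_{ji}\Big),$$

where the $Z_{ji}$ are independent standard Gaussian vectors. Each $\xi_j(t)$ is distributed like $2^{-j}\zeta_j$. The values $\xi_j(s)$ and $\xi_j(t)$ are independent when $\operatorname{dist}(s,t)\ge\delta_j$. None of these choices involves $u$ or $\psi$.

For fixed $u,\psi,v$ we have $Y_j-Y_{j-1}=\int\psi(t)X(t)\,dt$, where

$$X(t)=F_j(t,z_{j-1}(t)+\xi_j(t))-F_{j-1}(t,z_{j-1}(t)).$$

Condition on $\xi_1,\dots,\xi_{j-1}$. By (4.1), $X(t)$ has mean zero and $|X(t)|\le2c_jl(t)$. Also $X(s)$ and $X(t)$ are independent when $\operatorname{dist}(s,t)\ge\delta_j$. Therefore

$$\mathbb E\,|Y_j-Y_{j-1}|^2\le4c_j^2\|\psi\|^2\eta(\delta_j).$$

As a function of $v$, the difference $Y_j-Y_{j-1}$ has Lipschitz constant $2c_j\|\psi\|\int l\,dt$. Using the net $K_j$, we obtain

$$\mathbb E\,\sup_{v\in K}|Y_j-Y_{j-1}|\le2^{1-j}\|\psi\|\Big(1+\int_Tl\,dt\Big).$$

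These bounds are summable and $\Psi$ is countable, so the lemma follows. ∎

*Proof of Theorem 3.* In view of (3.2), we may assume that $f$ is Lipschitzian and $K$ is compact and symmetric. Define a Radon measure $m=dt\,m_t(dy)$ on $T\times R^n$ by $m_t=dy+\Delta f_t$. It is carried by $\mathscr D\cup\mathscr S$. Put

$$a=(1+\operatorname{tr}\nabla^2f)^{-1},\quad P=a\,\nabla^2f\quad\text{on }\mathscr D;\qquad a=0,\quad P=\Pi\quad\text{off }\mathscr D.$$

Then $a$ and the entries of $P$ are bounded by $1$, and by (2.3),

$$a\,m_t=dy,\qquad P\,m_t=D^2f_t,\qquad a+\operatorname{tr}P=1\ \text{ on }\mathscr D\cup\mathscr S.\tag{4.2}$$

Lusin's theorem provides decreasing open sets $O_i\subset T\times R^n$, with $m(O_i)\le2^{-i}$, such that the complement of $O_i$ lies in $\mathscr D\cup\mathscr S$ and $(a,P)$ is continuous relative to this complement. The function $\omega=\sum_i1_{O_i}$ is $m$-summable.

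Apply Lemma 2 to the compact set $K+\{x\in R^n\mid|x|\le1\}$ and the measures

$$\kappa_t=\big(D^2f_t,\ \omega(t,\cdot)\,m_t\big).$$

By (2.4), one may take $l(t)=ck(t)+\int\omega(t,y)\,m_t(dy)$, setting $\kappa_t=0$ on the null set where this is infinite. Let $\xi=\sum_j\xi_j$. Fix $u$ and an outcome for which the conclusion of the lemma holds. It suffices to show that $z=u+v+\xi$ is regular for every $v\in K$.

We first prove twice differentiability. The smooth functions

$$x\mapsto\int_T\psi(t)\int_{R^n}\rho_j(y-z_j(t)-x)f(t,y)\,dy\,dt$$

converge uniformly to the function $\varphi_\psi$ associated with $z$. Their Hessians are the first components of $Y_j(\psi,v+x)$, which converge uniformly for $|x|\le1$. Thus $\varphi_\psi$ is of class $C^2$ near $0$, and Theorem 1 yields a Hessian $H$ at $z$. With

$$m^j(dt,dy)=\rho_j(y-z_j(t))\,m(dt,dy),$$

we have from (4.2) that

$$\int\psi\,a\,dm^j=\int_T\psi\,dt,\qquad\int\psi\,P\,dm^j\to\int_T\psi\,dH,\qquad\psi\in\Psi.\tag{4.3}$$

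It remains to identify $H$. By (4.2) and (4.3), the marginals of $m^j$ on $T$ converge weak* to $\theta=dt+\operatorname{tr}H$. Each $m^j$ is carried by the set where $|y-z(t)|\le2^{1-j}$. Hence $m^j$ converges, against all continuous functions, to the image $m^\infty$ of $\theta$ under $t\mapsto(t,z(t))$.

The second components of $Y_j(1,v)$ converge, so $C=\sup_j\int\omega\,dm^j$ is finite. As $\omega\ge i$ on $O_i$, we get $m^j(O_i)\le C/i$. Since $O_i$ is open, also $m^\infty(O_i)\le C/i$. In particular, $m^\infty$ is carried by $\mathscr D\cup\mathscr S$.

Extend $(a,P)$ from the complement of $O_i$ to a continuous function with entries bounded by $1$. This changes each entry of $\int\psi\,(a,P)\,dm^j$ by at most $2C\|\psi\|/i$, for all $j\le\infty$. Letting $j\to\infty$ and then $i\to\infty$ in (4.3), we obtain

$$dt=a(t,z(t))\,\theta,\qquad H=P(t,z(t))\,\theta.$$

The first identity shows that $(t,z(t))\in\mathscr D$ for almost every $t$. On the set of these $t$, the two identities give $H=\nabla^2f(t,z(t))\,dt$. The restriction $\lambda$ of $\theta$ to the complementary set is carried by $\{t\mid(t,z(t))\in\mathscr S\}$, and there $H=\Pi(t,z(t))\lambda$. Thus $z$ is regular. ∎

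For almost every $u$, the measures $\lambda_{u+x}$ account for all the singular curvature of the integrand, in the following sense.

**COROLLARY 3A.** *Let $dt$ be nonatomic, and put $\Omega_u=\{x\in R^n\mid u+x\in\Omega\}$. For all $u$ outside a Haar null set, $u+x$ is regular for every $x\in\Omega_u$, and*

$$\int_B\lambda_{u+x}(T)\,dx=\int_T\Delta^sf_t(u(t)+B)\,dt\tag{4.4}$$

*for every Borel set $B\subset\Omega_u$.*

*Proof.* Take $K$ in Theorem 3 to be the constant functions. Then $\varphi_1$ is twice differentiable throughout $\Omega_u$, so it has no crease points. By (2.3) and (3.1),

$$\Delta\varphi_1=\Big[\int_T\operatorname{tr}\nabla^2f(t,u(t)+x)\,dt+\lambda_{u+x}(T)\Big]dx.$$

Comparison with the trace of (2.6) gives (4.4) for relatively compact $B$, and hence for all $B$. ∎

**REMARK.** Theorem 3 fails when $T$ is a single point of positive mass and $f=|x|$, so atoms must be excluded. Also, "Haar null" cannot be replaced by "Gaussian null" unless $N=\varnothing$, because every Gaussian measure is carried by a $\sigma$-compact set.

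## 5. Uniform expansions

We say that $J_f$ is *twice Fréchet differentiable* at $u$ if (1.2) holds uniformly for $\|h\|\le1$. The quotients $q_\varepsilon(h)$ of §2 make sense also for $h$ in the space $L_n^\infty(T)$ of essentially bounded functions.

**THEOREM 4.** *At a regular point $u$, the following are equivalent:*

(a) *$\lambda_u=0$;*

(b) *$J_f$ is twice Fréchet differentiable at $u$;*

(c) *$q_\varepsilon(h)$ has a limit as $\varepsilon\downarrow0$ for every $h\in L_n^\infty(T)$.*

*Proof.* Put $R_0(t,x)=\frac12\langle x,\nabla^2f(t,u(t))x\rangle$. For almost every $t$, $R_\varepsilon(t,\cdot)\to R_0(t,\cdot)$ locally uniformly.

Assume (a). Then $\int R_\varepsilon(t,x)\,dt\to\int R_0(t,x)\,dt$ for each $x$. The integrands are nonnegative, so they converge in $L^1$ by Scheffé's lemma. Hence $b_{\varepsilon,1}$ converges in $L^1$. By (2.7) and the generalized dominated convergence theorem,

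$$\int_T\max_{|x|\le1}|R_\varepsilon(t,x)-R_0(t,x)|\,dt\to0.\tag{5.1}$$

This implies (b) and (c).

If (a) fails, there are a unit vector $x$ and a compact null set $F$ with $\alpha=\frac12\langle x,H(F)x\rangle>0$. Let continuous functions $0\le\chi_j\le1$ decrease to $1_F$. For each fixed small $\varepsilon$ we have $q_\varepsilon(\chi_jx)\to0$, whereas $q(\chi_jx)\ge\alpha$. Thus (b) fails.

Finally, (c) implies that $\int_ER_{1/j}(t,x)\,dt$ converges for every Borel set $E$, and the limit is finite by (2.7). By the Vitali–Hahn–Saks theorem the limit is an absolutely continuous measure. It must coincide with the weak* limit $\frac12\langle x,Hx\rangle$. Since $x$ is arbitrary, (a) holds. ∎

Let $\Omega(t)=\{u(t)\mid u\in\Omega\}$. This is an open convex subset of $R^n$. By Lemma 1 and a countable covering, $f_t$ is finite on it for almost every $t$.

**COROLLARY 4A.** *Let $dt$ be nonatomic. The following are equivalent:*

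(a) *for almost every $t$, the measure $D^2f_t$ is absolutely continuous on $\Omega(t)$;*

(b) *$J_f$ is twice Fréchet differentiable on $\Omega$ outside a Gaussian null set;*

(c) *$J_f$ is twice Fréchet differentiable on $\Omega$ outside a Haar null set.*

*Proof.* Let $N'$ be the Borel set of $u\in\Omega\setminus N$ with $\lambda_u\ne0$. By Theorem 4, (b) and (c) say that $N'$ is Gaussian null and Haar null, respectively. In particular (b) implies (c).

Assume (a). In the proof of Theorem 2 for $\tilde f_i$, the measure $\tau$ then vanishes on $\{x\mid u+Ax\in U_i\}$. Hence $\{x\mid u+Ax\in N'\}$ is null for all $u$ and $A$. The proof of Corollary 2A now gives (b).

Assume (c). By Fubini's theorem, the set of $u$ for which $\{x\mid u+x\in N'\}$ has positive measure is Haar null, with the same test element $\xi$ as $N'$. By Corollary 3A, there is thus a countable dense set of functions $u$ for which (4.4) holds with left side zero. For each of them, $\Delta^sf_t(u(t)+\Omega_u)=0$ almost everywhere. The sets $u(t)+\Omega_u$ cover $\Omega(t)$, by density and the openness of $\Omega$. This proves (a). ∎

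**REMARK.** Metrizability of $T$ cannot be omitted from Theorem 2. Take $f=|x|$ and $u(t)=t$ on $[0,1]$. For $-1<x<0$, the point $u+x$ is regular and $\lambda_{u+x}$ is the mass $2$ at $-x$. By Theorem 4, the integral functional on $L_1^\infty([0,1])$ is twice differentiable at none of these points. Yet it is a functional of the form (1.1) on the continuous functions over a nonmetrizable compact space, as in [17, §2].

Although Fréchet expansions may fail on a set which is not Haar null, the singular component can always be removed by a small perturbation. The next result is a counterpart, for $C_n(T)$, of the density theorem in [5].

**THEOREM 5.** *The regular points with $\lambda_u=0$ are dense in $\Omega$. In particular, $J_f$ is twice Fréchet differentiable on a dense subset of $\Omega$.*

*Proof.* We may assume $f$ Lipschitzian. Define a Borel function by

$$\Gamma(t,y)=\sup_{x\ne0}|x|^{-2}\big[f_t(y+x)-f_t(y)-\langle\nabla f_t(y),x\rangle\big]$$

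on $\mathscr D$, and $\Gamma=+\infty$ elsewhere. If $\Gamma(t,u(t))$ is summable, dominated convergence gives (5.1), so that $u$ is regular with $\lambda_u=0$. We shall construct such a $u$ near any given function.

We claim that, for every $t$, each ball $B(z,\delta)$ contains a point $y$ with

$$\Gamma(t,y)\le c\,k(t)/\delta.\tag{5.2}$$

Put $M(y)=\sup_{0<r\le\delta}r^{-n}\Delta f_t(B(y,r))$. By the weak-type maximal inequality and (2.4), the set $\{y\in B(z,\delta)\mid M(y)>\alpha\}$ has measure at most $ck(t)\delta^{n-1}/\alpha$. Hence there is a $y\in B(z,\delta)$ with $(t,y)\in\mathscr D$ and $M(y)\le ck(t)/\delta$.

For this $y$, let $g(x)$ be the bracket in the definition of $\Gamma$. The mean of $g$ over the sphere of radius $s\le\delta$ about $0$ equals

$$c\int_0^sr^{1-n}\Delta g(B(0,r))\,dr\le cM(y)s^2.$$

Since $g$ is convex and nonnegative, $g(x)$ is at most its mean over $B(x,|x|)$, and so at most $2^n$ times its mean over $B(0,2|x|)$. Thus $g(x)\le cM(y)|x|^2$ for $|x|\le\delta/2$. For larger $x$ we have $g(x)\le2k(t)|x|\le4k(t)|x|^2/\delta$. This proves (5.2).

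Now let $u_0\in C_n(T)$ and $\delta>0$, and put $\delta_j=2^{-j}\delta$. We construct continuous functions $u_j$ and compact sets $\varnothing=F_0\subset F_1\subset\cdots$ such that

$$\|u_j-u_{j-1}\|\le\delta_j,\qquad u_j=u_{j-1}\ \text{ on }F_{j-1},$$

$$\Gamma(t,u_j(t))\le ck(t)/\delta_j\ \text{ on }F_j\setminus F_{j-1},\qquad\int_{T\setminus F_j}(1+k)\,dt\le2^{-j}\delta_{j+1}.$$

At step $j$, use (5.2) and the Jankov–von Neumann selection theorem [12, Theorem 18.1] to choose a universally measurable $y(t)\in B(u_{j-1}(t),\delta_j)$ with $\Gamma(t,y(t))\le ck(t)/\delta_j$. By Lusin's theorem, $y$ is continuous on a compact set $F\subset T\setminus F_{j-1}$ so large that $F_j=F_{j-1}\cup F$ satisfies the last inequality. The function equal to $0$ on $F_{j-1}$ and to $y-u_{j-1}$ on $F$ has a continuous extension of norm at most $\delta_j$. Add this extension to $u_{j-1}$ to obtain $u_j$.

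The limit $u$ satisfies $\|u-u_0\|\le\delta$, and the union of the $F_j$ has full measure. Therefore

$$\int_T\Gamma(t,u(t))\,dt\le\sum_{j\ge1}\frac c{\delta_j}\int_{T\setminus F_{j-1}}k\,dt<\infty,$$

as required. ∎

## 6. The second derivative of the conjugate

Let $J_f$ be twice differentiable at $u$, with gradient $\mu$ and Hessian $H$. Since $J_f^*(\mu)=\int u\,d\mu-J_f(u)$, the conjugate of $q_\varepsilon$ on $M_n(T)$ is

$$q_\varepsilon^*(\sigma)=\varepsilon^{-2}\Big[J_f^*(\mu+\varepsilon\sigma)-J_f^*(\mu)-\varepsilon\int_Tu\,d\sigma\Big].$$

The idea of finding the limit of these quotients through the functional on continuous functions is that of [18]. Let $L^2(H)$ be the Hilbert space of classes of Borel functions $z:T\to R^n$ with $\|z\|_H^2=\int\langle z,dH\,z\rangle<\infty$.

**THEOREM 6.** *Let $J_f$ be twice differentiable at $u$, and let $\varepsilon_j\downarrow0$ and $\sigma\in M_n(T)$. Then $\liminf q_{\varepsilon_j}^*(\sigma_j)\ge q^*(\sigma)$ for every sequence $\sigma_j$ converging weak\* to $\sigma$, and $q_{\varepsilon_j}^*(\sigma_j)\to q^*(\sigma)$ for some such sequence.*

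*Suppose that $u$ is regular. Let $Q_t^*$ be the conjugate of $x\mapsto\frac12\langle x,\nabla^2f(t,u(t))x\rangle$, and let $\nu$ be the singular component of $\sigma$. Then*

$$q^*(\sigma)=\int_TQ_t^*(d\sigma/dt)\,dt+\frac12\int_T|d\nu/d\lambda_u|^2\,d\lambda_u,\tag{6.1}$$

*provided that $\nu$ is absolutely continuous with respect to $\lambda_u$ and its density lies $\lambda_u$-almost everywhere in the range of $\Pi(t,u(t))$. Otherwise $q^*(\sigma)=+\infty$.*

*Proof.* The first inequality follows from $q_{\varepsilon_j}^*(\sigma_j)\ge\int h\,d\sigma_j-q_{\varepsilon_j}(h)$, on passing to the limit and taking the supremum over $h$.

By truncation and Lusin's theorem, $C_n(T)$ is dense in $L^2(H)$. Hence, by the Riesz representation theorem, $q^*(\sigma)$ is finite exactly when $\sigma=Hz$ for some $z\in L^2(H)$, and then $q^*(\sigma)=\frac12\|z\|_H^2$. At a regular point,

$$Hz=(\nabla^2f)z\,dt+\Pi z\,\lambda_u.$$

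Moreover $\langle z,\Pi z\rangle=|\Pi z|^2$, while $Q_t^*$ equals $\frac12\langle z,(\nabla^2f)z\rangle$ at $(\nabla^2f)z$ and is infinite off the range of $\nabla^2f$. Since $dt$ and $\lambda_u$ are mutually singular, this gives (6.1) and the assertion following it.

It remains to find a sequence attaining the limit. If $q^*(\sigma)=\infty$, the constant sequence serves. Otherwise let $\sigma=Hz$, and take continuous $h_i\to z$ in $L^2(H)$. Then $q(h_i)\to q^*(\sigma)$, and $Hh_i\to\sigma$ in norm by the Cauchy–Schwarz inequality. For each $i$ and large $j$, choose $\sigma_{ij}\in\partial q_{\varepsilon_j}(h_i)$. By Corollary 1A, $\sigma_{ij}\to Hh_i$ weak* as $j\to\infty$, and

$$q_{\varepsilon_j}^*(\sigma_{ij})=\int_Th_i\,d\sigma_{ij}-q_{\varepsilon_j}(h_i)\to q(h_i).$$

Furthermore,

$$\|\sigma_{ij}\|\le q_{\varepsilon_j}^*(\sigma_{ij})+\sup_{\|h\|\le1}q_{\varepsilon_j}(h).$$

By (2.7), there is thus one ball of $M_n(T)$ which contains $\sigma_{ij}$ for every $i$ and all sufficiently large $j$, depending on $i$. The weak* topology is metrizable on this ball, and a diagonal choice gives the required sequence. ∎

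**REMARK.** If $f(t,x)$ is summable for every $x$, then $J_f^*$ is infinite at every measure which is not absolutely continuous [17, Corollary 4A]. Formula (6.1) shows that its second epi-derivative is nevertheless finite in some nonzero singular directions whenever $\lambda_u\ne0$. For nonatomic $dt$, Corollary 4A above shows that this happens on a set of $u$ which is not Haar null, unless almost all the $f_t$ have absolutely continuous Hessians.
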